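\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reach}{\mathrel{\Rightarrow\!\!\Diamond}}
\newcommand{\true}{\mbox{\textsc{t}}}
\newcommand{\false}{\mbox{\textsc{f}}}
\newcommand{\rl}[1]{\mbox{\textsf{[#1]}}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\Hub}{\operatorname{Hub}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Self-Proving Lemma Libraries for Finite-State Reachability Logic\\
with Boundedly Many Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositional proof systems for Reachability Logic allow a formula to be proved once and reused
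as a lemma. We show how much this can save on finite transition systems, for all-path formulas
with one source state and at most $k$ target states, where $k$ is fixed. Every system with $n$
states and $m$ transitions has a library of $n(\log n)^{O(k)}$ lemmas from which every valid
formula of this kind has a proof whose size depends only on $k$. The lemmas have at most $k$
targets themselves, and the library proves itself by one circular composition. Consequently, any
$q$ such formulas have a joint proof of size $(n+m)(\log n)^{O(k)}+O(q)$. Both transitivity and
coinduction are needed. Without the first, joint proofs can have quadratic size. Without the
second, a library can require $\Omega(n^k)$ lemmas.
\end{abstract}

\section{Introduction}

Reachability Logic (RL)~\cite{allpath} expresses partial correctness by formulas $l\reach r$,
which say that every terminating execution starting in $l$ passes through $r$. Its proof systems
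work directly on a transition relation, so they apply to any language or model that has an
operational semantics. Their means of scaling up is the lemma: a formula is established once, and
then counts as a single step in other proofs.

Rusu and Nowak~\cite{RN} compared three proof systems for RL according to how well they support
this practice. All three are complete, and even the least compositional one proves every valid
formula by an inductive invariant. The benefit of compositionality must therefore lie in the
\emph{amount} of proof, which their results do not measure. We ask whether one can choose, before
any specification is known, a small stock of lemmas that is cheap to prove and that makes every
later proof short.

Consider a system with $n$ states, and formulas whose right-hand side consists of at most $k$
states. There are two obvious choices. With no lemmas, each formula may need an invariant listing
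$\Omega(n)$ states. With one lemma for every right-hand side, proofs are short, but there are
about $n^k$ lemmas. We show that short proofs are possible with a nearly linear number of lemmas,
whatever the shape of the system.

\paragraph*{Contributions.}
We use the third proof system of~\cite{RN}, on a finite system with $n\ge2$ states and $m$
transitions. Call a formula a \emph{$k$-formula} if it has one state on the left and at most $k$
states on the right. From now on all hidden constants are absolute.
\begin{itemize}
\item There is a library of $n(2^k\log n)^{O(k)}$ valid lemmas from which every valid $k$-formula
has a proof of size $(2k)^{O(k)}$, independently of the system (Theorem~\ref{th:library}).
For fixed $k$ it can be computed in expected polynomial time.

\item The library can be proved from itself, in total size $(n+m)(2^k\log n)^{O(k)}$. Hence any
$q$ valid $k$-formulas have a joint proof, with no unproved lemma, of size
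$(n+m)(2^k\log n)^{O(k)}+q(2k)^{O(k)}$ (Theorem~\ref{th:joint}).

\item These results need both an inductive and a coinductive rule. Without transitivity, $n-1$
formulas with one target each, on a system with $n-1$ transitions, can require a joint proof of
quadratic size. Without coinduction, a library can require $((n-2)/k)^k$ lemmas, even if proofs
of any length are allowed (Theorems~\ref{th:notra} and~\ref{th:nocof}).
\end{itemize}

\paragraph*{Related Work.}
Regarding RL, the authors of~\cite{allpath} expect that compositional reasoning can be achieved by
proving and reusing suitable lemmas, and~\cite{RN} supplies rules for doing so, including a
symmetrical form in which two formulas are proved from each other. Neither paper bounds the
number of lemmas needed.

Regarding graphs, a valid $k$-formula says that its targets jointly post-dominate its
source~\cite{Gupta}. For $k=1$ these facts form a tree. That tree can be certified
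locally~\cite{GT}, and trees can be shortcut with few extra edges~\cite{AS,Chazelle}, so this case
of our results is essentially known. For larger $k$ there can be about $n^k$ minimal sets of
targets for a single source. For the existence of a path, Thorup~\cite{Thorup} conjectured that
linearly many shortcuts always give polylogarithmic diameter, and Hesse~\cite{Hesse} refuted this
by a polynomial factor. Our results show that all-path reachability with boundedly many targets
behaves differently, provided that shortcuts may be combined circularly.

Regarding data structures, validity of a $k$-formula becomes, after reversing the edges, a
single-source reachability query under $k$ vertex failures. Related structures include a
linear-space oracle for two failures~\cite{Choudhary}, a quadratic-space oracle for any
number~\cite{BS}, and an almost-linear-space oracle for strong connectivity under a fixed number
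of edge failures~\cite{ASW}. Such structures return answers and do not provide derivations. We
require that the stored items be formulas of the logic, that boundedly many of them prove each
valid query, and that all of them be provable at nearly linear cost.

Regarding techniques, we use Marx's important separators~\cite{Marx}, in the directed form
of~\cite{CHM}. Our cores are the exact shadows of~\cite{MR,CHM}. Lemma~\ref{lem:anchors} combines
an anti-isolation argument~\cite{PW,BCR} with backwards analysis~\cite{Seidel}. Recursion along
chains of minimum cuts appears in treewidth reduction~\cite{MOR} and in
flow-augmentation~\cite{KKPW}, which also adds edges that leave an unknown cut intact.

\paragraph*{Organisation.}
Section~\ref{sec:prelim} recalls the proof system and the facts about separators that we need.
Section~\ref{sec:shortcuts} restates the problem in terms of graphs.
Section~\ref{sec:decomp} gives three decompositions, which Section~\ref{sec:scheme} combines in an
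induction on the number of targets. Section~\ref{sec:library} builds the library and its proof,
and Section~\ref{sec:lower} gives the lower bounds. We end with open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reachability Formulas and Their Proofs}

Fix a transition system $(V,\to)$ with $n\ge2$ states and $m$ transitions, and an integer
$k\ge1$. Logarithms are binary. A state is \emph{final} if it has no successor. We identify
predicates with sets of states, write $x$ for $\{x\}$, and write $\partial l$ for the set of
successors of states in $l$. A formula $l\reach r$ is \emph{valid} if every path from $l$ to a
final state meets $r$. Paths include their endpoints and may have length zero. The elements of $r$
are the \emph{targets}.

\begin{figure}[t]
\small
\begin{gather*}
\rl{Hyp}\ \frac{}{\calH\vdash(\true,\varphi)}\ \text{if }\varphi\in\calH
\qquad
\rl{Trv}\ \frac{}{\calH\vdash(b,r\reach r)}
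\qquad
\rl{Str}\ \frac{\calH\vdash(b,l'\reach r)}{\calH\vdash(b,l\reach r)}\ \text{if }l\subseteq l'
\\[2mm]
\rl{Spl}\ \frac{\calH\vdash(b,l_1\reach r)\quad\calH\vdash(b,l_2\reach r)}
               {\calH\vdash(b,l_1\cup l_2\reach r)}
\qquad
\rl{Tra}\ \frac{\calH\vdash(b,l\reach l')\quad\calH\vdash(b,l'\reach r)}
               {\calH\vdash(b,l\reach r)}
\\[2mm]
\rl{Stp}\ \frac{\calH\vdash(\true,\partial l\reach r)}{\calH\vdash(b,l\reach r)}\
\text{if $l$ has no final state}
\qquad
\rl{Cof}\ \frac{\calH\cup\{\varphi\}\vdash(\false,\varphi)}{\calH\vdash(b,\varphi)}
\\[2mm]
\rl{Cut}\ \frac{\calH\vdash(\false,\psi)\quad\calH\cup\{\psi\}\vdash(b,\varphi)}
               {\calH\vdash(b,\varphi)}
\qquad
\rl{Clr}\ \frac{\calH\vdash(b,\varphi)}{\calH\cup\{\psi\}\vdash(b,\varphi)}
\end{gather*}
\caption{\label{fig:rules}The third proof system of~\cite{RN}. The tags of hypotheses, all equal
to \false, are omitted.}
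\end{figure}

Figure~\ref{fig:rules} shows the rules. The Boolean tag $b$ ensures that a hypothesis is used only
after a step. A \emph{proof of $\varphi$ from $\calH$} is a finite derivation of
$\calH\vdash(\false,\varphi)$. The system is sound: a formula proved from valid hypotheses is
valid~\cite[Section~5]{RN}.

The \emph{size} of a proof is the number of its rule applications plus the number of states listed
in the formulas they conclude. The sets of hypotheses are not counted. We allow one abbreviation.
The rules \rl{Tra} and \rl{Hyp} only copy their left-hand side, and in their conclusions the set
$\partial x$ of successors of a single state counts as one symbol.

\begin{definition}[Joint proof]
A joint proof of a set $\Phi$ of formulas consists of a finite set $\calL\supseteq\Phi$ and, for
each member of $\calL$, a proof from $\calL$. Its size is the sum of the sizes of these proofs.
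\end{definition}

For two formulas this is the symmetrical compositionality of~\cite{RN}. Their argument extends to
any number.

\begin{lemma}\label{lem:joint}
Formulas that have a joint proof are valid.
\end{lemma}
\begin{proof}
We show by induction on $|\calL|$ that if all members of $\calL$ have proofs from
$\calH\cup\calL$, then they have proofs from $\calH$. Take $\varphi\in\calL$. By induction, the
other members have proofs from $\calH\cup\{\varphi\}$. Rules \rl{Cut} and \rl{Clr} discharge them
from the proof of $\varphi$, and \rl{Cof} then discharges $\varphi$. Now take $\calH=\emptyset$
and use soundness.
\end{proof}

\begin{example}\label{ex:chains}
Take states $s$ and $e$, and $k$ disjoint chains $s\to a^i_1\to\dots\to a^i_p\to e$. Add a
transition to $s$ from every state other than $e$. The formula $s\reach r$ is valid for each of
the $p^k$ sets $r$ that pick one state from every chain. All of them follow from at most $kp$
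lemmas, namely $\partial s\reach\{a^1_1,\dots,a^k_1\}$ and $\partial a^i_1\reach\{a^i_h,s\}$ for
$h>1$. Indeed, let $W=\{s,a^1_1,\dots,a^k_1\}\setminus r$. From each state of $W$, a step and a
lemma lead into $W\cup r$. So \rl{Cof} proves $W\reach r$.
\end{example}

\subsection{Graphs and Important Regions}

A \emph{graph} will be a directed graph on $V$ with a set $M$ of \emph{marked} vertices, which
have no outgoing edges. Unmarked vertices may also lack outgoing edges. A transition system is a
graph in which the final states are marked. For a set $X$, let $N(X)=\partial X\setminus X$.

A vertex is \emph{dead for $r$} if every path from it to $M$ meets $r$, and \emph{alive}
otherwise. A set is dead if all its members are. In a transition system, $l\reach r$ is thus valid
exactly when $l$ is dead for $r$. We omit $r$ when it is clear, and use the following facts
without comment. The members of $r$ are dead. The successors of a dead vertex outside $r$ are
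dead. A dead marked vertex belongs to $r$. An alive vertex has a path to $M$ made of alive
vertices.

Let $a$ be a vertex of a directed graph and $Y$ a nonempty set not containing it. An
\emph{$(a,Y)$-region} is a set $X\ni a$ whose members are all reachable from $a$ inside $X$, and
such that $X\cup N(X)$ is disjoint from $Y$. It is \emph{important} if no $(a,Y)$-region
$X'\supsetneq X$ has $|N(X')|\le|N(X)|$. Clearly, every region $X$ is contained in an important
region $X'$ with $|N(X')|\le|N(X)|$. The sets $N(X)$, for important $X$, are the important
$a$--$Y$ separators of~\cite{CHM}.

\begin{lemma}[{\cite[Lemma~4.2]{CHM}}]\label{lem:important}
There are at most $4^p$ important $(a,Y)$-regions $X$ with $|N(X)|\le p$. They can be listed in
time $4^pn^{O(1)}$.
\end{lemma}

Applied backwards, this lemma replaces a large set of vertices by a few small ones.

\begin{lemma}\label{lem:compress}
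For every set $Z$ of vertices of a graph and every $p$, there is a family $\calC_p(Z)$ of at most
$4^p$ sets, each consisting of at most $p$ vertices reachable from $Z$, such that
\begin{itemize}
\item $Z$ is dead for every $C\in\calC_p(Z)$;
\item if $|r|\le p$ and $Z$ is dead for $r$, then some $C\in\calC_p(Z)$ is dead for $r$.
\end{itemize}
\end{lemma}
\begin{proof}
Reverse all edges. Add a vertex $a$ with edges to $M$, and a vertex $y$ with edges from $Z$. For
every important $(a,\{y\})$-region $X$ with $|N(X)|\le p$, the set $N(X)$ meets all original paths
from $Z$ to $M$. Put into $\calC_p(Z)$ the part of it that is reachable from $Z$ in the original
graph. Suppose that $Z$ is dead for $r$. Then $a$ and the alive vertices form a region $X_0$ with
$N(X_0)\subseteq r$. Take an important $X\supseteq X_0$ with $|N(X)|\le p$. The set $N(X)$ has no
alive vertex.
\end{proof}

\section{A Calculus of Shortcuts}\label{sec:shortcuts}

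We now describe proofs like the one in Example~\ref{ex:chains} in terms of graphs. In this section
and the next two, $r$ always denotes a set of at most $k$ vertices.

\begin{definition}[Shortcut, index]
A shortcut is a pair $(x,C)$, where $x$ is unmarked, $|C|\le k$, and $\partial x$ is dead for $C$.
Its head is $x$ and its ends are the members of $C$. An index on a set $H$ assigns to each
$u\in H$ a set $\Lambda(u)$ of shortcuts with heads in $H$, and the empty set to every other
vertex. Its load is $\max_u|\Lambda(u)|$.
\end{definition}

\begin{definition}[Reduction]
An index $\Lambda$ reduces a vertex $v$ to a set $U$, for $r$ and at cost $b$, if there is a set
$\Gamma\subseteq\bigcup_{u\in\{v\}\cup r}\Lambda(u)$ of at most $b$ shortcuts such that
\begin{itemize}
\item $v$ is a head in $\Gamma$ or a member of $r$;
\item every end in $\Gamma$ is a head in $\Gamma$, a member of $r$, or a dead member of $U$.
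\end{itemize}
\end{definition}

The set $\Gamma$ may be circular. A reduction for a subset of $r$ is also a reduction for $r$.
Unions of indexes are taken pointwise. They add up loads and leave costs unchanged. All bounds on
loads and costs are taken to be at least $1$.

\paragraph*{Composition.}
Let $(\Lambda;\Lambda')(u)$ be the union of $\Lambda(u)$, of $\Lambda'(u)$, and of $\Lambda'(y)$
for all ends $y$ in $\Lambda(u)$. This index contains both $\Lambda$ and $\Lambda'$. If their
loads are at most $a$ and $a'$, its load is at most $(k+2)aa'$.

\begin{lemma}\label{lem:compose}
If $\Lambda$ reduces $v$ to $U\cup U'$ at cost $b$, and $\Lambda'$ reduces every dead member of
$U$ to $U'$ at cost $b'$, then $\Lambda;\Lambda'$ reduces $v$ to $U'$ at cost $(k+1)bb'$.
\end{lemma}
\begin{proof}
To the set $\Gamma$ for $v$, add the sets for its at most $kb$ dead ends in $U$.
\end{proof}

\paragraph*{Surgery.}
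To treat a set $U$ separately, we must prevent paths from leaving it and coming back. The
following operation will do so without adding ends to shortcuts. Let $P\subseteq U$, with $U$
disjoint from $Q\cup M$. The graph $G[U,P,Q]$ is obtained from $G$ by marking $Q$ and deleting its
outgoing edges, deleting the edges that enter $P$ from outside $U$, and adding all edges from $U$
to $P$.

\begin{lemma}\label{lem:surgery}
Let $G'=G[U,P,Q]$.
\begin{enumerate}
\item[(a)] Every shortcut of $G'$ with head in $U$ is a shortcut of $G$.
\item[(b)] Suppose that $P$ is dead for $r$ in $G$. Among the vertices reachable from $U$ in $G'$,
let $r'$ consist of the members of $r$ and of the members of $Q$ that are dead for $r$ in $G$.
Then a vertex reachable from $U$ in $G'$ is dead for $r'$ in $G'$ if and only if it is dead for
$r$ in $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $(x,C)$ be the shortcut. Suppose that a path of $G$ from a successor of $x$ to $M$ avoids
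$C$. Stop it at its first vertex in $M\cup Q$. If it then visits $P$, discard the part before the
last such visit. What remains is a path of $G'$, from a successor of $x$ in $G'$ to a marked
vertex, that avoids $C$. This is impossible.

(b) A path of $G'$ that starts at such a vertex and avoids $r'$ also avoids $r$. Each of its edges
belongs to $G$ or ends in $P$. So if its first vertex is dead in $G$, all its vertices are, and it
cannot end in $M\cup Q$. Conversely, a path of alive vertices of $G$ to $M$ avoids $P$ and $r'$.
Stopped at its first vertex in $M\cup Q$, it is a path of $G'$.
\end{proof}

\paragraph*{Pieces and schemes.}
A \emph{piece} is a set $H$ of unmarked vertices such that every path between two members of $H$
stays in $H$. Let $H^\downarrow$ be the set of vertices outside $H$ that are reachable from $H$.
No path leads from $H^\downarrow$ to $H$. For $v\in H$, let $Z(v)$ be the set of \emph{exits} of
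$v$: the vertices outside $H$ at which a path from $v$ can first leave $H$.

\begin{definition}[Scheme]
A $j$-scheme for a piece $H$ is an index on $H$ that reduces every dead member of $H$ to
$H^\downarrow$, for every $r$ with $|r\cap H|\le j$.
\end{definition}

Put $\Lambda^0_H(v)=\{(v,C)\mid C\in\calC_k(Z(v))\}$ for $v\in H$. These pairs are shortcuts,
because every path from a successor of $v$ to $M$ meets $Z(v)$. Lemma~\ref{lem:compress} gives the
base of our induction.

\begin{lemma}\label{lem:zero}
If $Z(v)$ is dead, one shortcut of $\Lambda^0_H(v)$ reduces $v$ to $H^\downarrow$. In particular,
$\Lambda^0_H$ is a $0$-scheme of load at most $4^k$ and cost $1$.
\end{lemma}

\section{Three Decompositions}\label{sec:decomp}

An index is built before $r$ is known. The first decomposition prepares a vertex $g$ that will be
alive. The second prepares a vertex $t$ that $r$ will separate from $g$. The third prepares a
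small separator between $t$ and $g$ that will divide the targets into smaller groups. In each
case, a vertex takes part in only a few of the prepared choices.

\subsection{Anchors}

An \emph{anchored piece} $(H,g)$ is a piece $H$ with a vertex $g$ that is an exit of every member
of $H$.

\begin{lemma}\label{lem:anchors}
Every piece $H$ contains a family of anchored pieces $(H_g,g)$, with each vertex in
$O(k4^k\log n)$ of them, such that the following holds. For every $r$ and every $v\in H$ with an
alive exit from $H$, there is an alive $g$ with $v\in H_g$.
\end{lemma}
\begin{proof}
Call $g\in Z$ \emph{essential in $Z$} if some $r$ makes $Z\setminus\{g\}$ dead and $g$ alive. In
that case $Z$ is dead for $r\cup\{g\}$, and so is some $C\in\calC_{k+1}(Z)$. A simple path from
$g$ to $M$ that avoids $r$ meets $C$ at some vertex $c$. Its part starting at $c$ meets
$r\cup\{g\}$, which forces $c=g$. Thus every essential element belongs to
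$\bigcup\calC_{k+1}(Z)$, and there are at most $h=(k+1)4^{k+1}$ of them.

Order $N(H)$ uniformly at random. An element of $Z\subseteq N(H)$ is a \emph{record} of $Z$ if it
is essential in the initial segment of $Z$ that ends with it. Reveal the order on $Z$ from the
last position to the first. Given the later positions, the $i$-th element is uniform among the
first $i$, so it is a record with probability at most $h/i$. The number $\rho$ of records
therefore satisfies
\[
\mathbb{E}[2^\rho]\le\prod_{i\le n}(1+h/i)\le(en)^h .
\]
By Markov's inequality and a union bound, with probability at least $1/2$ every set $Z(v)$ has at
most $\log(2n(en)^h)$ records. Fix such an order, and put
\[
H_g=\{v\in H\mid g\text{ is a record of }Z(v)\}.
\]
Suppose that $v\in H_g$ reaches $u\in H$ and that $g\in Z(u)$. Since $Z(u)\subseteq Z(v)$, the
vertex $g$ is also a record of $Z(u)$. Hence all paths from $H_g$ to $H_g$ stay in $H_g$, and so
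do all paths through $H$ from $H_g$ to $g$, up to their last vertex. So $(H_g,g)$ is an anchored
piece. Finally, the first alive element of $Z(v)$ is a record.
\end{proof}

\subsection{Cores}

For the rest of this section, fix an anchored piece $(H,g)$. Let $J$ be the subgraph induced by
$H\cup\{g\}$. Regions and the operator $N$ now refer to $J$, while deadness still refers to the
whole graph. Write $F=r\cap H$. If $g$ is alive, every path in $J$ from a dead vertex to $g$
meets $F$.

For $v\in H\setminus r$, let $R$ be the set of vertices reachable from $v$ inside $H\setminus r$.
Call $r$ \emph{tight for $v$} if $F\subseteq N(R)$. If $v$ is dead, it stays dead when the members
of $F\setminus N(R)$ are removed from $r$, because no path returns to $H$. So $r$ can always be
made tight.

\begin{lemma}\label{lem:cores}
There is a family of triples $(K,B,t)$, where $K$ and $B$ are disjoint subsets of $H$ and
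$t\in H$, such that each vertex belongs to $K$ for $O(k4^k\log n)$ triples, and
\begin{enumerate}
\item[(a)] every path from $K$ to $K$ that avoids $B$ stays in $K$.
\end{enumerate}
Let $K^-$ be the set of vertices outside $K$ reachable from $K$ by paths that avoid $B$. If $g$ is
alive, $v\in H\setminus r$ is dead, and $r$ is tight for $v$, then some triple has $v\in K$ and
satisfies:
\begin{enumerate}
\item[(b)] $F$ meets every path from $t$ to $g$ in $J$;
\item[(c)] every dead member of $B$ belongs to $r$;
\item[(d)] every dead $y\in K^-\cap H$ is dead for some $r_y\subseteq r$ such that $r_y\cap H$ is
a proper subset of $F$ and is disjoint from $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The family.} Choose a spanning tree of $J$ directed towards $g$, and remove $g$. In each
component, of size $s$ say, give a centroid the rank $\lfloor\log s\rfloor$, remove it, and
continue in the remaining components. Their sizes are at most $s/2$, so every connected part of
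the tree within $H$ has exactly one vertex of greatest rank.

Let $Y_\ell$ consist of $g$ and the vertices of rank above $\ell$. For $|B|\le k$, define the
\emph{core}
\[
K(\ell,B)=\{u\in H\setminus Y_\ell\mid
  \text{some important $(u,Y_\ell)$-region $X$ has }N(X)=B\}.
\]
For each nonempty core, take the triples $(K(\ell,B),B,t)$ in which $t$ has rank $\ell$ and is
joined to a member of $B$ by a tree path of vertices of rank at most $\ell$. Each member of $B$
accounts for at most one $t$. By Lemma~\ref{lem:important}, a vertex belongs to at most $4^k$
cores for each $\ell$. This gives the stated count.

\emph{Proof of (a).} Fix $K=K(\ell,B)$, and write $X_w$ for the set reachable from $w$ in $J-B$.
For $u\in K$, the important region in the definition is $X_u$. We claim that
\begin{equation}\label{eq:transfer}
u\in K,\quad w\in X_u,\quad N(X_w)=B\qquad\text{imply}\qquad w\in K .
\end{equation}
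Otherwise, some $(w,Y_\ell)$-region $X'\supsetneq X_w$ has $|N(X')|\le|B|$. It contains a member
of $B$, and $B\subseteq X'\cup N(X')$. Then $X_u\cup X'$ is a $(u,Y_\ell)$-region strictly larger
than $X_u$, and $N(X_u\cup X')\subseteq N(X')$. This contradicts the importance of $X_u$.

A path from $u\in K$ to $u'\in K$ stays in $H$. If it avoids $B$, each of its vertices $w$ has
$X_{u'}\subseteq X_w\subseteq X_u$, hence $N(X_w)=B$. So~\eqref{eq:transfer} gives (a).

\emph{Choice of the triple, and (b).} Let $D$ be the set of vertices of $H$ all of whose paths to
$g$ in $J$ meet $F$. We have $N(R)=F$ and $R\cup F\subseteq D$. Choose $t\in D$ of greatest rank
$\ell$, so that (b) holds and $D$ avoids $Y_\ell$. Then $R$ is a $(v,Y_\ell)$-region. Take an
important one $X\supseteq R$ with $|N(X)|\le k$, and put $B=N(X)$ and $K=K(\ell,B)$. Thus $v\in K$
and $F\subseteq X\cup B$.

The tree path from $t$ to $g$ stays in $D$ until it first meets $F$. From there it stays in $X$
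until it meets $B$. All these vertices have rank at most $\ell$, so $(K,B,t)$ is in the family.

\emph{Proof of (c).} A dead vertex $c\in B\setminus r$ would belong to $D\setminus F$. We have
$N(D\setminus F)\subseteq F\subseteq X\cup B$, hence $N(X\cup(D\setminus F))\subseteq B$. The
vertices reachable from $v$ inside $X\cup(D\setminus F)$ would form a $(v,Y_\ell)$-region
$X'\supseteq X\cup\{c\}$ with $N(X')\subseteq B$. This contradicts the importance of $X$.

\emph{Proof of (d).} We have $y\in X_u\setminus K$ for some $u\in K$. By~\eqref{eq:transfer},
$N(X_y)$ is a proper subset of $B$. By (a), the set $X_y\cup N(X_y)$ is disjoint from $K$. Put
\[
r_y=(r\setminus H)\cup\bigl(F\cap(X_y\cup N(X_y))\bigr).
\]
Consider a path from $y$ that avoids $r_y$. As long as it remains in $X_y\cup N(X_y)$, it avoids
$r$ and its vertices are dead. By (c) it cannot step from $X_y$ into $N(X_y)$. So it can leave
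$X_y$ only by leaving $H$, and it avoids $r$ altogether. It cannot end in $M$, and $y$ is dead for
$r_y$.

Finally, choose $c\in B\setminus N(X_y)$ and a path from $v$ to $c$ whose other vertices lie in
$X$. It leaves $R$, so it contains some $f\in F$. Either of $f\in X_y$ and $f\in N(X_y)$ would
give $c\in N(X_y)$. Hence $f\notin r_y$.
\end{proof}

\subsection{Slabs}

Fix also $t\in H$. A \emph{separator} is a subset of $H$ that meets every path from $t$ to $g$ in
$J$. We consider sets $X\subseteq H$ called \emph{levels}, each with a \emph{border} $\bd X$:
\begin{itemize}
\item $\emptyset$ is a level with border $\{t\}$, and $H$ is a level with empty border;
\item for every inclusion-minimal separator $S$ with $t\notin S$, the set of vertices of
$H\setminus S$ that cannot reach $g$ in $J-S$ is a level with border $S$.
\end{itemize}
Every nonempty level contains $t$. Every level $X\ne H$ has the following properties.
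\begin{enumerate}
\item[(L1)] Every edge of $J$ that leaves $X$ ends in $\bd X$.
\item[(L2)] Every member of $\bd X$ is reached from $t$ by a path whose other vertices lie in $X$.
\item[(L3)] Every member of $H\setminus X$ has a path to $g$ in $J-X$.
\end{enumerate}
For $X=\emptyset$ these are clear. Otherwise, (L1) follows from the definition, and so does (L3)
for vertices outside $S$. For $p\in S$, minimality gives a simple path from $t$ to $g$ that meets
$S$ only at $p$. Its vertices before $p$ lie in $X$ and the others do not, which proves the rest.

A \emph{slab} is a pair $(X,Y)$ of levels with $X\ne H$ and $X\cup\bd X\subseteq Y$. Its
\emph{content} is $Y\setminus X$ and its \emph{interior} is $Y\setminus(X\cup\bd X)$. A \emph{cut}
of the slab is a separator contained in its interior.

\begin{lemma}\label{lem:slabs}
For $1\le j\le k$ there is a binary tree of slabs, of depth $O(k\log n)$ and with root
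$(\emptyset,H)$, such that:
\begin{enumerate}
\item[(a)] an inner node $(X,Y)$ has children $(X,L)$ and $(L,Y)$, where $|\bd L|\le j$;
\item[(b)] a leaf has no cut of size at most $j$;
\item[(c)] at an inner node, if $g$ is alive and $F\subseteq Y$, then $\bd L$ has at most
$|F\setminus L|$ dead members.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be a cut of minimum size of a slab $(X,Y)$. It is a minimal separator that avoids $t$, so
it is the border of a level $L$. By (L2) we have $\bd X\subseteq L$, and then $X\subseteq L$ by
(L1). Also $L\cup S\subseteq Y$, by (L3) if $Y\ne H$. So the slab splits into slabs $(X,L)$ and
$(L,Y)$ with nonempty contents. A cut of either part is a cut of the whole.

Suppose that the minimum cuts of a slab have size $\lambda\le j$. Split it, and keep splitting the
parts, at cuts of size $\lambda$ for as long as possible. This gives levels $L_0,\dots,L_p$, with
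$p\le n$, such that $\bd L_c$ is a minimum cut of $(L_a,L_b)$ whenever $a<c<b$. Arrange these
splits in a balanced binary tree. Its leaves have no cut of size at most $\lambda$, and we repeat
the construction on them. After at most $j$ rounds, (a) and (b) hold, and every inner node is
split at one of its minimum cuts.

For (c), let $P$ be the set of dead members of $\bd L$. We claim that
$(\bd L\setminus P)\cup(F\setminus L)$ is a cut of $(X,Y)$. It lies in the interior, because
$X\cup\bd X\subseteq L$. Consider the last vertex in $\bd L$ on a path from $t$ to $g$. From that
vertex on, the path avoids $L$, by (L1). If that vertex is dead, this part of the path meets $F$.
The claim follows, and the minimality of $|\bd L|$ gives $|P|\le|F\setminus L|$.
\end{proof}

Part (c) lets us exchange the targets beyond $L$ for the dead vertices on its border without
increasing their number. This is what keeps every shortcut within $k$ ends, and the library will
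need that in order to prove itself.

\section{A Scheme for Every Piece}\label{sec:scheme}

We construct $j$-schemes $\Lambda^j_H$, for all pieces of all graphs on $V$, by induction on
$j\le k$. Let $s_j$ and $b_j$ bound their loads and costs. For $j\ge1$, let $s^*_j$ be the largest
product $s_as_c$ with $a+c\le j$ and $a,c<j$. Define $b^*_j$ likewise.

\begin{lemma}\label{lem:anchored}
Let $1\le j\le k$, and assume that $i$-schemes exist for all $i<j$. For every anchored piece
$(H,g)$ there is an index $\Omega^j_{H,g}$ on $H$ that reduces every dead member of $H$ to
$H^\downarrow$ whenever $g$ is alive and $|r\cap H|\le j$. Its load is at most
$(2^k\log n)^{O(1)}s^*_j$ and its cost is at most $(2k)^{O(1)}b^*_j$.
\end{lemma}
\begin{proof}
We build indexes for every triple $(K,B,t)$ of Lemma~\ref{lem:cores}, using the tree of
Lemma~\ref{lem:slabs} for $t$ and $j$. No index depends on $r$ or $v$. To analyse them, fix $r$
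as in the statement and a dead $v\in H\setminus r$. Shrinking $r$, we may assume that it is tight
for $v$. Consider the triple that Lemma~\ref{lem:cores} provides.

\emph{Step 1: one slab.} For any slab $(X,Y)$ and any $P\subseteq K\cap\bd X$, put
\[
U=\bigl((K\cap Y)\setminus(X\cup\bd X)\bigr)\cup P,
\qquad
Q=B\cup(K\cap\bd Y)\cup\bigl((K\cap\bd X)\setminus P\bigr),
\]
and $G'=G[U,P,Q]$. By (L1) and Lemma~\ref{lem:cores}(a), every edge of $G'$ that leaves $U$ ends
in $Q\cup(K\cap X)\cup K^-$, and no edge of $G'$ leaves this set. So $U$ is a piece of $G'$, and
$U^\downarrow$ is contained in this set. For $i<j$, let $\Sigma^i_{X,Y}$ be the union, over all
$P$, of the $i$-schemes for $U$ in $G'$. By Lemma~\ref{lem:surgery}(a), it is an index of $G$ on
$K\cap(Y\setminus X)$. All borders that we use have at most $k$ members, so its load is at most
$2^ks_i$.

We claim the following.
\begin{quote}
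$(*)$ Suppose that at most $i$ members of $F\cap K$ lie in the interior of $(X,Y)$, and that
$K\cap\bd Y$ has at most $|(F\cap K)\setminus Y|$ dead members. Then $\Sigma^i_{X,Y}$ reduces
every dead member of $K\cap(Y\setminus X)$ to $(K\cap(X\cup\bd Y))\cup K^-$, at cost $b_i$.
\end{quote}
Take for $P$ the dead members of $(K\cap\bd X)\setminus r$. The vertices to be reduced then lie in
$U\cup r$. By Lemma~\ref{lem:cores}(c), each dead member of $Q$ lies in $r$ or in $K\cap\bd Y$.
The set $r'$ of Lemma~\ref{lem:surgery}(b) therefore consists of members of
$r\setminus(K\setminus Y)$ and of dead members of $K\cap\bd Y$. By assumption, $|r'|\le|r|\le k$.
Also, $r'\cap U=r\cap U$ has at most $i$ members. So the $i$-scheme for $U$ applies to $r'$ in
$G'$. Lemma~\ref{lem:surgery}(b) turns its reductions into those claimed in $(*)$.

If $i=|F\cap K|$ is less than $j$, then $(*)$ shows that $\Sigma^i_{\emptyset,H}$ reduces $v$ to
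$K^-$. Steps 2 to 4 deal with the remaining case, in which $F\subseteq K$ and $|F|=j$.

\emph{Step 2: dividing the targets.} Define
\[
\Sigma\;=\bigcup_{\text{leaves }(X,Y)}\Sigma^{j-1}_{X,Y}
\quad\cup\bigcup_{\substack{\text{inner nodes }(X,Y)\\ \text{split at }L}}\;
\bigcup_{0<i<j}\bigl(\Sigma^i_{L,Y};\Sigma^{j-i}_{X,L}\bigr).
\]
From now on, let $(X,Y)$ be the lowest node whose content includes $F$. By (L3), all members of
$H\setminus Y$ are alive. In particular, $\bd Y$ has no dead member.

If this node is a leaf, put $T=K\cap\bd X$. The set $F$ is a separator by
Lemma~\ref{lem:cores}(b), and it is not a cut of the leaf. So at most $j-1$ of its members lie in
the interior, and $(*)$ applies to $\Sigma^{j-1}_{X,Y}$.

If the node is split at $L$, put $T=K\cap(\bd X\cup\bd L)$. The number $i=|F\setminus L|$
satisfies $0<i<j$. Then $(*)$ applies to $\Sigma^i_{L,Y}$. By Lemma~\ref{lem:slabs}(c), it also
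applies to $\Sigma^{j-i}_{X,L}$, and Lemma~\ref{lem:compose} combines the two.

In both cases, $\Sigma$ reduces every dead member of $K\setminus X$ to $(K\cap X)\cup T\cup K^-$.

\emph{Step 3: the vertices before the targets.} For $u\in K$, consider the nodes whose content
includes $u$. Let $\calE(u)$ consist of their first components and of the levels at which they are
split, and put $\Hub(u)=K\cap\bigcup_{E\in\calE(u)}\bd E$. Both sets have size $O(k^2\log n)$.
Define
\[
\Pi(u)=\bigcup\bigl\{\Sigma^0_{\emptyset,E}(w)\bigm|
   \emptyset\ne E\in\calE(u),\ w\in\{u\}\cup\Hub(u)\bigr\}.
\]
If $E\subseteq X$ is a nonempty level of the tree, then $F\cap E=\emptyset$ and
$|\bd E|\le j=|F|$. So $(*)$ applies to $\Sigma^0_{\emptyset,E}$. By Lemma~\ref{lem:zero}, it
reduces a dead vertex $w\in K\cap E$ by one shortcut from $\Sigma^0_{\emptyset,E}(w)$.

Let $y\in K\cap X$ be dead, and fix $f\in F$. Take the lowest ancestor of $(X,Y)$ whose content
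includes $y$, and let $E$ be the level at which it is split. Since $y\in X$, the node $(X,Y)$ lies
in its second subtree and $y\in E$. Hence $E=X$ or $E\cup\bd E\subseteq X$. Moreover,
$E\in\calE(y)$ and $E,X\in\calE(f)$. One shortcut of $\Pi(y)$ reduces $y$ to
$(K\cap\bd E)\cup K^-$. If $E\ne X$, each dead member of $K\cap\bd E$ lies in $X\cap\Hub(f)$, and
one shortcut of $\Pi(f)$ reduces it to $(K\cap\bd X)\cup K^-$. Thus $\Pi$ reduces $y$ to
$T\cup K^-$, at cost $k+1$.

\emph{Step 4: closing the circle.} By Steps 2 and 3, the index $\Sigma;\Pi$ reduces every dead
member of $K$ to $T\cup K^-$. This includes the dead members of $T$. For $u\in K$, put
\[
\Theta(u)=\bigcup_{w\in\{u\}\cup\Hub(u)}(\Sigma;\Pi)(w).
\]
Take the union of the sets $\Gamma$ for $v$ and for the at most $2k$ dead members of $T$. It is
available in $\Theta$ at $v$ and $r$, because $T\subseteq\Hub(f)$. In this union, every dead
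member of $T$ is a head or belongs to $r$. So $\Theta$ reduces $v$ to $K^-$.

\emph{Step 5: leaving the core.} For $i<j$, let $\Xi^i$ be the union of the indexes
$\Sigma^i_{\emptyset,H}$ over all triples. Let $\Xi^j$ be the union of the indexes $\Theta$.
Define
\[
\Omega^j_{H,g}=\bigcup_{i=0}^{j}\bigl(\Xi^i;\Lambda_H^{\,j-\max(i,1)}\bigr).
\]
For $i=|F\cap K|$, we have shown that $\Xi^i$ reduces $v$ to $K^-\subseteq H\cup H^\downarrow$. By
Lemma~\ref{lem:cores}(d), a dead $y\in K^-\cap H$ is dead for a subset of $r$ that has at most
$j-\max(i,1)$ members in $H$. The second index therefore reduces $y$ to $H^\downarrow$, and
Lemma~\ref{lem:compose} completes the reduction of $v$.

\emph{Bounds.} A vertex takes part in $O(k4^k\log n)$ triples, and in $O(k\log n)$ nodes for each
of them. The index $\Pi$ has load $(2^k\log n)^{O(1)}$. Apart from $0$-schemes, each term of
$\Omega^j_{H,g}$ composes at most two schemes, whose parameters are below $j$ and have sum at most
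$j$. The bounds for composition give the stated load. They also give the stated cost, since
Step~4 adds only a factor $2k+1$.
\end{proof}

\begin{theorem}\label{th:index}
Every graph on $n\ge2$ vertices has an index of load $(2^k\log n)^{O(k)}$ that reduces every dead
vertex to $\emptyset$ at cost $(2k)^{O(k)}$, for every $r$ with $|r|\le k$. It can be computed in
expected time $(2^k\log n)^{O(k)}n^{O(1)}$.
\end{theorem}
\begin{proof}
Let $H$ be a piece and $j\ge1$. Using the anchored pieces of Lemma~\ref{lem:anchors}, put
\[
\Lambda^j_H=\Lambda^0_H\ \cup\ \bigcup_{i=1}^{j}
   \Bigl(\bigl(\textstyle\bigcup_g\Omega^i_{H_g,g}\bigr);\Lambda_H^{\,j-i}\Bigr).
\]
Let $|r\cap H|\le j$ and let $v\in H$ be dead. If $Z(v)$ is dead, Lemma~\ref{lem:zero} applies.
Otherwise $v\in H_g$ for some alive $g$. Then $i=|r\cap H_g|$ is at least $1$, and
$\Omega^i_{H_g,g}$ reduces $v$ to $H_g^\downarrow\subseteq H\cup H^\downarrow$. A dead member of
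$H_g^\downarrow\cap H$ cannot reach $H_g$. It is therefore dead for $r\setminus H_g$, and
$\Lambda^{j-i}_H$ reduces it to $H^\downarrow$. So $\Lambda^j_H$ is a $j$-scheme.

By Lemmas~\ref{lem:anchors} and~\ref{lem:anchored}, for some $\gamma=(2^k\log n)^{O(1)}$ we may
take $s_0\le\gamma$ and
\[
s_j\le\gamma\cdot\max\{s_as_cs_d\mid a+c+d\le j\text{ and }a,c,d<j\}.
\]
Induction gives $s_j\le\gamma^{6j-2}$ for $j\ge1$. Indeed, when zero, one, two or three of $a,c,d$
are positive, the exponent on the right is at most $4$, $6j-5$, $6j-2$ or $6j-5$, respectively.
The costs satisfy the same recurrence with $\gamma=(2k)^{O(1)}$.

The set $H=V\setminus M$ is a piece, and $H^\downarrow\subseteq M$. Dead marked vertices belong to
$r$, so $\Lambda^k_H$ is the required index.

As for the running time, the recursion has depth at most $k$, and each call puts a vertex into
$(2^k\log n)^{O(1)}$ further calls. A call needs only Lemma~\ref{lem:important}, minimum cuts, and
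the order of Lemma~\ref{lem:anchors}. That order is drawn until it succeeds. Success can be
tested, since $g$ is essential in $Z$ exactly when it is alive for some member of
$\calC_k(Z\setminus\{g\})$.
\end{proof}

\section{A Self-Proving Library}\label{sec:library}

We return to the transition system, and take the index of Theorem~\ref{th:index}. The library
$\calL$ has two kinds of lemmas.
\begin{itemize}
\item For every non-final state $x$ and every $C'\in\calC_k(\partial x)$, it contains the
\emph{step lemma} $\partial x\reach C'$.
\item For every shortcut $(x,C)$ of the index, choose by Lemma~\ref{lem:compress} a set
$C'\in\calC_k(\partial x)$ that is dead for $C$. The library contains the \emph{jump lemma}
$C'\reach C$.
\end{itemize}

\paragraph*{Completeness.}
The sets of shortcuts in Theorem~\ref{th:index} translate directly into proofs.

\begin{theorem}[Short proofs from the library]\label{th:library}
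For a system with $n\ge2$ states, the library $\calL$ has at most $n(2^k\log n)^{O(k)}$ members.
They are valid, and each has at most $k$ targets. Every valid formula $x\reach r$, with $x$ a
state and $|r|\le k$, has a proof from $\calL$ of size $(2k)^{O(k)}$.
\end{theorem}
\begin{proof}
The first two claims hold by construction. If $x\in r$, use \rl{Str} and \rl{Trv}. Otherwise let
$\Gamma$ reduce $x$ to $\emptyset$, and let $W$ be its set of heads. Then $x\in W$, and all ends
lie in $W\cup r$.

Reading the proof upwards, \rl{Str} replaces the goal by $W\reach r$, and \rl{Cof} adds this
formula to the hypotheses. Applications of \rl{Spl} leave the goals $w\reach r$ for $w\in W$. For
each of them choose $(w,C)\in\Gamma$. Since $w$ is not final, \rl{Stp} gives the goal
$(\true,\partial w\reach r)$. Two applications of \rl{Tra} break it into
\[
(\true,\partial w\reach C'),\qquad(\true,C'\reach C),\qquad(\true,C\reach r),
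\]
where $C'$ is the set chosen for $(w,C)$. The first two goals are closed by \rl{Hyp}. In the
third, \rl{Str} replaces $C$ by $W\cup r$. Then \rl{Spl} leaves $(\true,W\reach r)$ and
$(\true,r\reach r)$, which are closed by \rl{Hyp} and \rl{Trv}. The size is $O(|W|(|W|+k))$.
\end{proof}

\paragraph*{Compositionality.}
Proving each lemma by its own invariant could take quadratic size in total. However, the lemmas
have at most $k$ targets, so Theorem~\ref{th:library} applies to them as well.

\begin{theorem}[Joint proofs]\label{th:joint}
For a system with $n\ge2$ states and $m$ transitions, $\calL$ has a joint proof of size
$(n+m)(2^k\log n)^{O(k)}$. Any $q$ valid formulas, each with one source state and at most $k$
targets, have a joint proof of size
\[
(n+m)(2^k\log n)^{O(k)}+q\,(2k)^{O(k)} .
\]
\end{theorem}
\begin{proof}
Let $l\reach C$ be in $\calL$. If $l$ is empty, use \rl{Str} and \rl{Trv}. Otherwise split $l$
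into single states by a balanced tree of applications of \rl{Spl}, and apply
Theorem~\ref{th:library} to each state. This proves the lemma from $\calL$ in size at most
$(|l|+1)(2k)^{O(k)}\log n$. A jump lemma has $|l|\le k$. Over the at most $4^kn$ step lemmas, the
sum of the numbers $|l|$ is at most $4^km$. This gives the first bound. For the second, add the
$q$ formulas with their proofs from Theorem~\ref{th:library}.
\end{proof}

By Lemma~\ref{lem:joint}, a checker of this proof does not have to trust the construction of the
library. Its soundness rests on the rules of Figure~\ref{fig:rules} alone.

The construction also applies to a finite abstraction of an infinite system. Partition the states
into $n$ blocks, for instance by control point. Mark the blocks that contain a final state, and
join each other block to the blocks that contain its successors. Build the library for this graph,
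and read each set of blocks as their union. The proofs above remain correct once an application of
\rl{Str} is inserted above each \rl{Stp}. They cover the formulas with one source block and at most
$k$ target blocks that hold in the abstraction.

\section{Two Lower Bounds}\label{sec:lower}

The proofs just built use lemmas through \rl{Tra} and close circles through \rl{Cof}. Neither rule
can be dropped.

\begin{theorem}[Transitivity is needed]\label{th:notra}
On the system $1\to2\to\dots\to n$, every joint proof without \rl{Tra} of the formulas
$1\reach i$, for $2\le i\le n$, has size at least $n(n-1)/2$.
\end{theorem}
\begin{proof}
Fix $i$. Let $W$ be the union of the sets $l$ such that $l\reach i$ is concluded by \rl{Stp}
somewhere in the joint proof. We claim that every conclusion $l\reach i$ has
$l\subseteq W\cup\{i\}$. For conclusions tagged \false, this follows by induction on derivations,
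since \rl{Hyp} cannot conclude them. Every hypothesis is concluded somewhere with tag \false, so a
second induction covers the tag \true. The claim gives $1\in W$ and
$\partial W\subseteq W\cup\{i\}$. Hence $W\supseteq\{1,\dots,i-1\}$, and we sum over $i$.
\end{proof}

\begin{theorem}[Coinduction is needed]\label{th:nocof}
Consider the system of Example~\ref{ex:chains}, which has $n=kp+2$ states. Let $\calH$ be any set
of valid formulas from which every valid $s\reach r$ with $|r|\le k$ has a proof without
\rl{Cof}. Then $|\calH|\ge p^k$.
\end{theorem}
\begin{proof}
Let $r$ pick one state from every chain. We show that $\calH$ has a formula whose right-hand side
is exactly $r$. Suppose that it has none. Call $l\reach l'$ \emph{tame} if $l'\subseteq r$ implies
$l\subseteq r$.

If $l'\subsetneq r$, some chain avoids $l'$, and every state outside $l'$ has a path to $e$ that
avoids $l'$. A valid formula $l\reach l'$ then has $l\subseteq l'$. So all members of $\calH$ are
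tame.

By induction, every derivation without \rl{Cof} from tame hypotheses has a tame conclusion. For
\rl{Stp}, note that every non-final state has the successor $s\notin r$, so
$\partial l\subseteq r$ forces $l=\emptyset$. For \rl{Cut}, the new hypothesis is tame by
induction. The other rules are immediate. But $s\reach r$ is not tame, a contradiction.
\end{proof}

For fixed $k$, this is the order of the library that has one lemma for every right-hand side. So
on these systems, lemmas save only a constant factor until they are used circularly.

\section{Conclusions and Future Work}

For finite systems and a bounded number of targets, compositional proofs in RL come within a
polylogarithmic factor of the cost of writing down the system and the formulas. A single library,
fixed in advance and proved from itself, leaves a bounded amount of proof for each formula. The
mixture of induction and coinduction studied in~\cite{RN} is necessary for this.

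The exponent of the logarithm in our bounds grows with $k$, and we do not know whether it must.
The library is nearly linear in size, but our bound on its construction time is only polynomial
for fixed $k$. Our results also concern explicit states or a fixed finite abstraction. Extending
them to systems presented as parallel compositions, with bounds in terms of the components,
remains open. The proofs have not been mechanised.

\end{document}
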